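# Line Graph Transformation Turns Treewidth into Coarse Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a Weisfeiler-Leman (WL) test on iterated line graphs increases its power, but it has remained open which graph classes become tractable after a fixed number of iterations. We settle this for Cai-Fürer-Immerman (CFI) graphs and for homomorphism counting, in every dimension $k\ge3$. For a class of bounded degree, a fixed number of transformations lets $k$-WL separate all CFI pairs over the class if and only if the class is quasi-isometric to graphs of treewidth at most $k-1$. In that case a fixed number also lets $k$-WL identify every graph in the class. For 3-WL the only obstruction is a fat $K_4$ minor. A corresponding characterization holds without any degree bound. We further prove that iterated line graphs simulate every local graph transformation in the same WL dimension, so the characterization is also the exact limit of local preprocessing. The main tool is a coarse form of treewidth duality that loses nothing in $k$.

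## 1 Introduction

The expressive power of graph neural networks (GNNs) is commonly measured by the WL hierarchy (Morris et al., 2019; Xu et al., 2019), and this hierarchy is governed by treewidth. The $k$-WL test counts homomorphisms from a connected pattern $F$, and separates the CFI pair built over $F$, exactly when $F$ has treewidth at most $k-1$ (Dvořák, 2010; Neuen, 2024). Since raising $k$ raises the exponent of the cost, many architectures keep $k$ fixed and transform the input.

Yang and Huang (2024) studied the line graph transformation from this point of view and asked which classes of graphs it helps to distinguish. They observed that line graphs contain no induced CFI gadget. Yet in their experiments one transformation did not let 3-WL separate any additional CFI pair. Yang (2027) then showed that every non-isomorphic pair is separated after enough transformations, and that no fixed number works for all pairs. A fixed number is the natural regime, because it enlarges a bounded-degree graph by only a constant factor. This leaves two questions:

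1. *For which classes does a fixed number of line graph transformations suffice?*
2. *Could a different local transformation do more?*

The answer to the first question is geometric. Line graph transformation removes every obstruction that is confined to a small region, and no obstruction that is visible at large scale. The answer to the second is no. Our contributions, for every $k\ge3$, are as follows:

1. We show that $m+2$ line graph transformations let $k$-WL simulate $k$-WL after any transformation built from connected sets of at most $m$ nodes.
2. We prove a coarse duality theorem between tree decompositions and escape strategies, with the same $k$ on both sides.
3. We characterize the classes whose CFI pairs are separated, and whose homomorphisms are counted, at a fixed depth. At bounded degree they are the classes quasi-isometric to graphs of treewidth at most $k-1$, and their members are then identified at a fixed depth.

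Appendix A lists the published results we use, and Appendix B contains the proofs.

## 2 Related works

**Line graphs and WL tests.** Yang (2026) proved that 3-WL on line graphs is strictly stronger than 3-WL on connected root graphs other than the triangle and the claw. Yang (2027) encoded tuples of root nodes in iterated line graphs to obtain the completeness result above, and bounded 3-WL after $r$ transformations by $(3r+3)$-WL. Kunisky and Sawczuk (2026) showed that matching $k$-WL after one transformation requires exactly $2k$-WL. Our decoding lemmas share with Yang's work the ideas of recovering the colors around each root node and of storing tuples in deep nodes. The new points are a depth that is independent of the input, and a comparison of $k$ such tuples with no extra pebble.

**Challenging graphs.** The CFI construction is due to Cai et al. (1992), and its analysis through pursuit games to Dawar and Richerby (2007). We use the uncolored version of Roberson (2022). Our game is a variant of the robber and marshals game of Gottlob et al. (2003). In such games a winning strategy need not be monotone (Adler, 2004), so it does not directly give a decomposition.

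**Coarse graph theory.** Georgakopoulos and Papasoglu (2025) developed graph minor theory up to quasi-isometry. Nguyen et al. (2025a) and Hickingbotham (2025) characterized quasi-isometry to bounded treewidth by bags covered with few balls, at the cost of a factor of about two in the width. The duality theorem of Seymour and Thomas (1993) is usually proved with Menger's theorem, whose coarse analogue is false (Nguyen et al., 2025b). We instead use the uncrossing method for submodular partition functions (Amini et al., 2009; Lyaudet et al., 2010; Diestel and Oum, 2019). Our contribution to it is a submodular function, obtained from a random partition, that counts clusters accurately enough to preserve $k$.

## 3 Line graphs and local transformations

**Notations.** Graphs are finite, simple and undirected. Distances and diameters of node sets are measured in the whole graph. We index WL tests as Yang and Huang do, so $k$-WL corresponds to $k$ pebbles and 3-WL refines colors of pairs. We write $G\equiv_k G'$ if $k$-WL does not separate $G$ and $G'$. Throughout, $k\ge3$, and a *pattern* is a connected graph with at least one edge.

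**Line graph.** The nodes of $L(G)$ are the edges of $G$, and two are adjacent when they share an end. We write $L^{(r)}$ for the $r$-th iterate. The *support* of a node of $L^{(r)}(G)$ is defined by $\operatorname{supp}(v)=\{v\}$ for $v\in V(G)$ and $\operatorname{supp}(\{p,q\})=\operatorname{supp}(p)\cup\operatorname{supp}(q)$.

**Lemma 1.** The support of a node of $L^{(r)}(G)$ is a connected set of at most $r+1$ nodes.

We say that *$k$-WL at depth $r$* separates $G$ and $G'$ if $L^{(j)}(G)\not\equiv_k L^{(j)}(G')$ for some $0\le j\le r$. It *counts* $F$ if it separates all $G,G'$ with $\hom(F,G)\neq\hom(F,G')$. It *identifies* $G$ if it separates $G$ from every non-isomorphic graph.

**Local transformations.** A *labeled graph* has labels on its nodes and ordered pairs of nodes. A *partial isomorphism* from $G$ to $G'$ is an isomorphism $\theta:G[U]\to G'[U']$ of induced subgraphs such that $d_G(u)=d_{G'}(\theta u)$ for all $u\in U$.

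**Definition 2.** An *$m$-local transformation* $\Phi$ assigns to each graph $G$ a finite labeled graph $\Phi(G)$. Each node $x$ of $\Phi(G)$ has a *window* $\omega(x)$, which is a nonempty connected set of at most $m$ nodes of $G$. Every partial isomorphism $\theta:G[U]\to G'[U']$ must induce a label-preserving bijection
$$\theta_*:\{x:\omega(x)\subseteq U\}\to\{x':\omega(x')\subseteq U'\}$$
such that $\omega(\theta_*x)=\theta(\omega(x))$ and $\theta_*x$ depends only on the restriction of $\theta$ to $\omega(x)$. We call $\Phi$ *local* if it is $m$-local for some $m$.

By Lemma 1, $L^{(r)}$ is $(r+1)$-local. Simplicial and cellular liftings with cliques and rings of bounded size (Bodnar et al., 2021a,b) are local. At bounded degree, so is any feature computed from balls of fixed radius, such as rooted counts of a connected substructure.

**Coarse treewidth.** An *adhesion set* of a tree decomposition is the intersection of two adjacent bags.

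**Definition 3.** For an integer $D\ge2$, a *$(k,D)$-decomposition* is a tree decomposition in which

1. every bag has at most $D$ nodes and is a union of at most $k$ sets of diameter at most $D$, and
2. every adhesion set is a union of at most $k-1$ sets of diameter at most $D$.

Replacing these sets by single nodes gives the definition of treewidth at most $k-1$.

A map $\varphi:V(F)\to V(M)$ is a *$q$-quasi-isometry* if each of the distances $\operatorname{dist}_F(u,v)$ and $\operatorname{dist}_M(\varphi u,\varphi v)$ is at most $q$ times the other plus $q$, and every node of $M$ is within distance $q$ of the image. A class is *quasi-isometric to* another if, for a single $q$, each of its members has a $q$-quasi-isometry to a member of the other.

## 4 Theoretical Framework

The argument has three parts:

1. Iterated line graphs simulate all local transformations (Theorem 4).
2. Every pattern has either a coarse decomposition or an escape strategy (Theorem 5).
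3. A decomposition makes the pattern countable, while an escape strategy makes its CFI pair inseparable (Theorems 6 and 7, Corollary 8).

### 4.1 Equivalence of line graphs and local transformations

**Theorem 4.** Let $m\ge3$. If $G\equiv_kG'$ and $L^{(m+2)}(G)\equiv_kL^{(m+2)}(G')$, then $\Phi(G)\equiv_k\Phi(G')$ for every $m$-local transformation $\Phi$.

No assumption on degrees or connectivity is needed. The test sees only the unlabeled graph $L^{(m+2)}(G)$, whose nodes are nested unordered pairs. The proof shows that enough of these nodes have a canonical orientation, and that the color of a pair of them reveals how their supports overlap.

### 4.2 Coarse duality

An *$m$-patch* of $F$ is a node set that is empty, or connected with at most $m$ nodes. A *$(k,m)$-escape* assigns to each $k$-tuple $\mathbf Y$ of $m$-patches a node $\rho(\mathbf Y)$ of degree at least two outside their union, subject to one rule. If $\mathbf Y$ and $\mathbf Y'$ differ only in coordinate $i$, then $\rho(\mathbf Y)$ and $\rho(\mathbf Y')$ lie in the same component of $F-\bigcup_{j\ne i}Y_j$. This is a strategy for a robber against $k$ cops who each occupy a patch.

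**Theorem 5.** There is an absolute constant $C$ such that, for every $m\ge2$, every pattern has a $(k,Ck^2m^2)$-decomposition or a $(k,m)$-escape.

### 4.3 Implication on challenging graphs

#### 4.3.1 Cai-Fürer-Immerman graphs

Let $F$ be a pattern and $U\subseteq V(F)$. The graph $F^U$ has a node $(v,S)$ for each $v\in V(F)$ and each set $S$ of edges at $v$ whose size is odd if $v\in U$ and even otherwise. Nodes $(u,S)$ and $(v,T)$ are adjacent if $uv\in E(F)$ and $uv$ lies in both or neither of $S,T$. The *CFI pair* of $F$ consists of $F^\emptyset$ and $F^{w}:=F^{\{w\}}$. Up to isomorphism it does not depend on $w$.

**Theorem 6.** For any class $\mathcal C$ of patterns, the following are equivalent.

1. For some $r$, $k$-WL at depth $r$ separates the CFI pair of every $F\in\mathcal C$.
2. For some local transformation $\Phi$, $k$-WL after $\Phi$ separates the CFI pair of every $F\in\mathcal C$.
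3. For some $r$, $k$-WL at depth $r$ counts every $F\in\mathcal C$.
4. For some $D$, every $F\in\mathcal C$ has a $(k,D)$-decomposition.

The parameters are polynomially related. Given $D$, one may take $r=D^2+2$. Given $r$, one may take $D=Ck^2(r+2)^2$.

#### 4.3.2 Graphs of bounded degree

**Theorem 7.** If $\mathcal C$ has bounded degree, the conditions of Theorem 6 are also equivalent to each of the following.

5. $\mathcal C$ is quasi-isometric to the class of graphs of treewidth at most $k-1$.
6. For every bounded-degree class $\mathcal D$ of patterns that is quasi-isometric to $\mathcal C$, there is an $r$ such that $k$-WL at depth $r$ identifies every graph in $\mathcal D$.

A *$t$-fat $K_4$ minor* consists of four connected sets and six paths, one joining each pair of sets and meeting them only in its ends. Any two of these ten objects must be at distance at least $t$, except for a path and a set that it joins.

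**Corollary 8.** For $k=3$ and $\mathcal C$ of bounded degree, conditions 1–6 hold if and only if there is a $t$ such that no member of $\mathcal C$ has a $t$-fat $K_4$ minor.

For example, 3-WL at a fixed depth identifies all graphs in any bounded-degree class quasi-isometric to trees, although such a class can have any prescribed treewidth. In contrast, no local transformation lets 3-WL separate the CFI pairs over all subdivisions of $K_4$, although plain 4-WL separates them.

### 4.4 Extension on depth and dimension

The decoding behind Theorem 4 also gives a sharp comparison with higher dimensions.

**Corollary 9.** For every $r\ge1$, there are graphs that $k$-WL at depth $r$ separates and $(k(r+1)-1)$-WL does not.

The case $r=1$ is due to Kunisky and Sawczuk (2026). The case $k=3$ shows that the dimension $3r+3$ in Yang (2027) is optimal, which was left open there.

## 5 Conclusions

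For counting patterns and separating CFI pairs, a fixed number of line graph transformations replaces treewidth by its coarse counterpart, and no local transformation does better. The hardness of CFI graphs therefore depends on the large-scale shape of the base graph, and removing their gadgets locally does not remove it. Our results concern expressivity. The size of $L^{(r)}(G)$ grows rapidly with $r$, and we have not optimized the polynomial relation between $r$ and $D$.

## References

- I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.*, 2019.
- I. Adler. Marshals, monotone marshals, and hypertree-width. *J. Graph Theory*, 2004.
- S. Albrechtsen, R. W. Jacobs, P. Knappe, P. Wollan. A characterisation of graphs quasi-isometric to $K_4$-minor-free graphs. arXiv:2408.15335, 2024.
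- O. Amini, F. Mazoit, N. Nisse, S. Thomassé. Submodular partition functions. *Discrete Math.*, 2009.
- C. Bodnar et al. Weisfeiler and Lehman go topological: message passing simplicial networks. *ICML*, 2021a.
- C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021b.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- A. Dawar, T. Jakl, L. Reggio. Lovász-type theorems and game comonads. *LICS*, 2021.
- A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- R. Diestel, S. Oum. Tangle-tree duality: in graphs, matroids and beyond. *Combinatorica*, 2019.
- Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- A. Georgakopoulos, P. Papasoglu. Graph minors and metric spaces. *Combinatorica*, 2025.
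- G. Gottlob, N. Leone, F. Scarcello. Robbers, marshals, and guards. *J. Comput. Syst. Sci.*, 2003.
- L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
- R. Hickingbotham. Graphs quasi-isometric to graphs with bounded treewidth. arXiv:2501.10840, 2025.
- D. Kunisky, H. Sawczuk. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.
- L. Lyaudet, F. Mazoit, S. Thomassé. Partitions versus sets: a case of duality. *European J. Combin.*, 2010.
- C. Morris et al. Weisfeiler and Leman go neural. *AAAI*, 2019.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*, 2024.
- T. Nguyen, A. Scott, P. Seymour. Asymptotic structure. I. Coarse tree-width. arXiv:2501.09839, 2025a.
- T. Nguyen, A. Scott, P. Seymour. A counterexample to the coarse Menger conjecture. *J. Combin. Theory Ser. B*, 2025b.
- D. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.
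- P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 1993.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- F. Yang. On the expressive power of implicit line-graph higher-order Weisfeiler-Leman. arXiv:2609.16412, 2026.
- F. Yang. 3-WL in depth: universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2027.
- F. Yang, X. Huang. Theoretical insights into line graph transformation on graph learning. arXiv:2410.16138, 2024.

## Appendix A. Weisfeiler-Leman test and quoted results

The bijective game is played on two labeled graphs with $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the node sets, and Spoiler places the pair on some $x$ and $f(x)$. Duplicator must keep equalities and labels among the pebbled nodes matched. She can do so forever exactly when the graphs are $\equiv_k$-equivalent (Cai et al., 1992; Hella, 1996).

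Write $\chi(a,b)=\chi(a',b')$ when $(a,b)\mapsto(a',b')$ is a winning position for her. We use three standard facts.

- **(W1)** The color $\chi(a,b)$ determines the distance from $a$ to $b$, the colors $\chi(a,a)$ and $\chi(b,b)$, and the multiset of pairs $(\chi(a,d),\chi(b,d))$ over all nodes $d$.
- **(W2)** Two graphs are $\equiv_k$-equivalent if and only if their components can be matched into equivalent pairs.
- **(W3)** Let $M$ have treewidth at most $k-1$, with labels prescribed on its nodes and oriented edges. Equivalent labeled graphs admit equally many label-preserving maps from $M$ (Dvořák, 2010; Dawar et al., 2021). The labels may include the colors $\chi(x,x)$.

We also use two structural results.

- **(P)** There is an absolute constant $C_0$ such that, for $0<\varepsilon<1$, every $K_h$-minor-free graph has a random partition of its nodes into sets of diameter at most $C_0h/\varepsilon$ in which each edge is cut with probability at most $\varepsilon$ (Abraham et al., 2019).
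- **(F)** A class is quasi-isometric to the $K_4$-minor-free graphs if and only if it excludes $t$-fat $K_4$ minors for some $t$ (Albrechtsen et al., 2024; see Georgakopoulos and Papasoglu, 2025, for necessity).

## Appendix B. Proofs

### B.1 Decoding iterated line graphs

**Proof of Lemma 1.** We show by induction on $r\geq1$ that the support of a node $\{s,x\}$ is connected and has at most one node outside $\operatorname{supp}(s)$. This is clear for $r=1$. For $r\ge2$, the nodes $s$ and $x$ share an end $t$. Their supports therefore intersect, and $\operatorname{supp}(x)\setminus\operatorname{supp}(s)\subseteq\operatorname{supp}(x)\setminus\operatorname{supp}(t)$. ∎

A coloring is *equitable* if the color of a node determines the multiset of colors of its neighbors.

**Lemma 10.** Let $H,H'$ be connected graphs with at least five nodes each. Let $c$ be an equitable coloring of $L(H)\sqcup L(H')$ having a color class $\{e,e'\}$ with $e\in E(H)$ and $e'\in E(H')$. Let the *type* $\tau(x)$ of a node of $H\sqcup H'$ be the multiset of colors of its edges. Then $c(xy)$ determines the unordered pair $\{\tau(x),\tau(y)\}$, and $\tau$ is equitable on $H\sqcup H'$.

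**Proof.** The multiset sum $\tau(x)+\tau(y)$ is determined by $c(xy)$. Hence $\tau$ is equitable, and it suffices to determine the type of one end of each edge. Call the line graph distance to $e$ or $e'$ the *level* of an edge. Colors determine levels, and by connectivity the same colors occur in both graphs.

*Level one.* Let $e=uv$ and $f=ux$. We show that $c(f)$ determines $\tau(u)$. The level-one edges of $H$ induce a subgraph $\Gamma$ of $L(H)$. It consists of two cliques, the *sides* at $u$ and at $v$, joined by a matching. We must determine the multiset of colors on the side of $f$.

The graph $\Gamma$ and its counterpart $\Gamma'$ have the same multiset of colors. The coloring is equitable on $\Gamma\sqcup\Gamma'$, and hence also on $\overline\Gamma\sqcup\overline{\Gamma'}$. In particular the degree sequences agree.

Let $O$ be the set of neighbors of $u$ or $v$ other than $u,v$. Then $|O|\le2$ exactly when $\Gamma$ is $K_1$, $2K_1$, $K_2$, $P_3$ or $C_4$. These graphs are determined by their degree sequences, so $H$ and $H'$ fall under the same case below.

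**Case 1:** $|O|\ge3$. The complement $\overline\Gamma$ is a complete bipartite graph minus a matching. There are three possibilities, told apart by the degree sequence.

- It is edgeless. Then one side is all of $\Gamma$.
- It is an isolated node together with a star with at least two leaves. Then one side consists of the center of the star.
- It is connected. Run a simple random walk on $\overline\Gamma$ from $f$. Its distribution after $2n$ steps converges to the degree-proportional distribution on the side of $f$. The induced distribution of colors depends only on $c(f)$. Colors determine degrees, and each side has total degree $|E(\overline\Gamma)|$. So the multiset of colors on this side is determined.

**Case 2:** $|O|\le2$. The *bundle* at a node of $O$ is the set of its edges to $\{u,v\}$. An edge is *leaving* if it joins $O$ to a node outside $O\cup\{u,v\}$. A leaving edge exists because $H$ is connected and has at least five nodes.

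The level-one neighbors of a leaving edge form a bundle. The only other possible edge of level two lies inside $O$ and is adjacent to all of $\Gamma$. Thus $|O|=2$ exactly when some level-two edge misses part of $\Gamma$, and in that case these are the leaving edges. If $|O|=1$, all level-two edges are leaving. So colors determine which edges are leaving.

If $f$ has a leaving neighbor, the colors in the bundle of $f$ can be read from the color of that neighbor. Otherwise they are the colors of $\Gamma$ minus those read from any leaving edge. The side of $f$ is its closed neighborhood in $\Gamma$ minus the other member of its bundle, if there is one. Its colors are therefore determined.

*Other levels.* Level zero follows from level one. Let $g$ have level $\ell\ge2$, and choose a neighbor $h$ of level $\ell-1$. By induction, $c(h)$ determines the types of the two ends of $h$. The end shared with $g$ is the one whose type contains no color of level $\ell-2$. Every edge of color $c(g)$ has a neighbor of color $c(h)$, so it has an end of this type. ∎

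Call a connected graph *exceptional* if it is a path, a cycle, or has at most five nodes. Until the proof of Theorem 4, all root graphs $G$ have no exceptional component, and $G_j=L^{(j)}(G)$. Every component of $G_j$ then has at least five nodes, and contains a triangle if $j\ge1$.

Fix $R\ge1$. For a node $p$ of $G_{R-1}$, let $\iota(p)$ be the triple consisting of its degree, the number of triangles containing it, and its distance to the nearest node of degree at least three. A node $a=\{p,q\}$ of $G_R$ is *skew* if $\iota(p)\ne\iota(q)$. We then direct it from the lexicographically smaller end to the larger.

A directed edge $(\{x,s\},\{s,y\})$ of $G_j$ unfolds into the directed edges $(x,s)$ and $(s,y)$ of $G_{j-1}$. Unfolding a skew node $a$ down to $G$ gives a list $v_1(a),\dots,v_{2^R}(a)$ whose entries are the nodes of $\operatorname{supp}(a)$. Below, $\chi$ denotes the pair colors of $G_R$, and "determines" applies across all such root graphs.

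**Lemma 11.** The color $\chi(a,a)$ determines whether $a$ is skew and, if so, the degrees of the $v_i(a)$ and the adjacencies among them. For skew $a$ and $b$, the color $\chi(a,b)$ determines which equalities $v_i(a)=v_j(b)$ hold.

**Proof.** Let $\chi(a,a)=\chi(a',a')$. Take disjoint copies of the components of $a$ and $a'$, and color them by $\chi(a,\cdot)$ and $\chi(a',\cdot)$. By (W1) this coloring $c_R$ is equitable, and $\{a,a'\}$ is a class. Lemma 10 gives an equitable coloring $c_{R-1}$ by types.

The ends of $a$ and $a'$ form a union of classes of $c_{R-1}$. The number of triangles of $G_{R-1}$ on the edge $a$ is the number of neighbors of one end that are adjacent to both ends. By equitability it is the same for $a'$. Thus, for every node $b$, the color $\chi(b,b)$ determines the number of triangles on $b$. Summing over the edges at $p$ shows that $c_{R-1}(p)$ determines the number of triangles at $p$. By equitability it determines the rest of $\iota(p)$.

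It follows that $a$ is skew exactly when $a'$ is. In that case their directed ends $(p,q)$ and $(p',q')$ give classes $\{p,p'\}$ and $\{q,q'\}$ of $c_{R-1}$. If $R\ge2$, apply Lemma 10 again. Write $p=\{x,s\}$ and $q=\{s,y\}$. The nodes $x,s,y$ are recognized by which of the colors of $p,q$ occur in their types. So $\{x,x'\}$, $\{s,s'\}$ and $\{y,y'\}$ are classes of the next coloring.

Continuing in this way gives equitable colorings $c_R,\dots,c_0$. The color of a node determines the pair of colors of its ends, and each $\{v_i(a),v_i(a')\}$ is a class of $c_0$. This proves the first assertion.

For $v\in V(G)$, define $W_v$ on all the $G_j$ as follows. On $G$ it is the indicator of $v$, and $W_v(\{p,q\})=W_v(p)+W_v(q)$. By the preceding paragraph, $\chi(a,d)$ determines $W_{v_i(a)}(d)$ for every node $d$ of $G_R$. The value is zero outside the component of $a$.

Suppose $W_v-W_w$ vanishes on $G_R$. On a connected graph with a triangle, a function whose sum on every edge is zero is itself zero. So $W_v-W_w$ vanishes on $G_1$, which means that $v$ and $w$ lie in the same edges. This forces $v=w$.

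Consequently $v_i(a)=v_j(b)$ if and only if $W_{v_i(a)}(d)=W_{v_j(b)}(d)$ for all $d$. By (W1), $\chi(a,b)$ determines whether this holds. ∎

**Lemma 12.** Let $m\ge3$ and $R=m+2$. Every connected set $Z$ of at most $m$ nodes of $G$ lies in the support of a skew node of $G_R$.

**Proof.** Replace $Z$ by the edges of a spanning tree, or by one incident edge if $|Z|=1$. This is a connected set of at most $m-1$ nodes in $G_1$. Repeating gives a node $z$ of $G_{m-1}$ with $Z\subseteq\operatorname{supp}(z)$.

The component $I$ of $z$ is the line graph of a graph with a triangle and at least five nodes. So $I$ is claw-free, contains a triangle, and is not complete. The nodes of $L^{(2)}(I)\subseteq G_{R-1}$ are the paths $ywx$ of $I$, and $ywx$ has degree $d(y)+2d(w)+d(x)-6$. Call $w\in V(I)$ *mixed* if its neighborhood contains both an edge and a non-edge.

**Case 1:** $z$ equals or is adjacent to a mixed node $w$. Choose distinct neighbors $y,x,x'$ of $w$ with $y$ adjacent to $x$ but not to $x'$. Any prescribed neighbor of $w$ can be among them: use it as $x$ if it is adjacent to all other neighbors, as $x'$ if it is adjacent to none, and as $y$ otherwise. So we may assume $z\in\{w,y,x,x'\}$.

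An edge $\alpha\beta$ of a graph $J$, viewed as a node of $L(J)$, lies in
$$\binom{d(\alpha)-1}{2}+\binom{d(\beta)-1}{2}+|N(\alpha)\cap N(\beta)|$$
triangles. Take $J=L(I)$ and $\alpha=yw$. The last term is $d(w)-1$ for $\beta=wx$ and $d(w)-2$ for $\beta=wx'$. So if $ywx$ and $ywx'$ have the same degree, their triangle counts differ. Hence $\{ywx,ywx'\}$ is skew.

**Case 2:** Otherwise. If $z$ were in a triangle, its closed neighborhood would be a clique. Some neighbor of $z$ would then have a neighbor outside this clique and be mixed. So $z$ is in no triangle, and $d(z)\le2$ by claw-freeness.

Let $z=z_0,\dots,z_t$ be a shortest path to a node of degree at least three. Then $z_t$ is in a triangle, and $t\ge2$ because otherwise $z_1$ would be mixed. If $t=2$, let $z_3$ be another node of a triangle at $z_2$. It differs from $z_1$, which is in no triangle. Put $p=z_0z_1z_2$ and $q=z_1z_2z_3$.

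If $t=2$, then $d(p)\le d(z_2)<2d(z_2)-2\le d(q)$. If $t\ge3$, then $q$ is within distance $t-3$ of $z_{t-2}z_{t-1}z_t$, which has degree at least three. Every node within distance $t-3$ of $p$ is a path whose nodes are within distance $t-1$ of $z$, so it has degree at most two. In both situations $\{p,q\}$ is skew. ∎

**Proof of Theorem 4.** Among connected graphs, paths and cycles are determined by their degree sequences, and graphs with at most five nodes by color refinement. So by (W2) and $G\equiv_kG'$, the exceptional components of $G$ and $G'$ are matched by an isomorphism, which we fix. Let $G^\circ,G'^\circ$ be the remaining parts and let $R=m+2$. Canceling components with (W2) gives $G^\circ_R\equiv_kG'^\circ_R$.

An *anchor* of $G$ is a skew node of $G^\circ_R$ or an exceptional component. The support of a component is its node set. By Lemma 12, every window lies in the support of an anchor. A list of at most $k$ pairs of anchors is *good* if its components are paired by the fixed isomorphism and its skew nodes form a winning position. For a good list of length less than $k$, there is a bijection $f$ of anchors such that appending any pair $(a,f(a))$ keeps the list good.

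A good list defines a map $\theta$ on the union of its supports, through $v_i(a)\mapsto v_i(a')$ and the fixed isomorphism. By Lemma 11, $\theta$ is well defined, injective and degree-preserving. By Lemma 12, $v_i(a)$ and $v_j(b)$ are adjacent exactly when some skew $d$ has two adjacent entries equal to them. By Lemma 11 and (W1), this is determined by $\chi(a,b)$. So $\theta$ is a partial isomorphism.

Say that $a$ *covers* $x\in\Phi(G)$ if $\omega(x)\subseteq\operatorname{supp}(a)$, and let $n(x)\ge1$ be the number of anchors covering $x$. Suppose $(a,a')$ is good and $a$ covers $x$. Extend this list by a bijection $f$. Then $b$ covers $x$ if and only if $f(b)$ covers $\theta_*x$. Hence $n(\theta_*x)=n(x)$.

Duplicator plays on $\Phi(G)$ and $\Phi(G')$ while keeping a good list with one anchor $a_i$ covering each pebbled node $x_i$, such that $x_i$ is paired with $\theta_*x_i$. This preserves labels. When a pebble is lifted, she drops its anchor and takes a bijection $f$ for the remaining list.

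For each $a$ and each $x$ covered by $a$, she joins $x$ to its image under the pair $(a,f(a))$ by an edge of weight $1/n(x)$. These edges correspond bijectively to the covering pairs on either side. So every node of $\Phi(G)$ and $\Phi(G')$ has total weight one, and Hall's theorem gives a perfect matching. She plays this matching and appends the anchor pair of the edge that Spoiler selects. ∎

### B.2 Coarse duality

**Lemma 13.** Give nonnegative weights to the nonempty connected node sets of a pattern $F$, and let $\mu(X)$ be the total weight of those meeting $X$. Let $\alpha\le\beta$, and suppose $\mu(\{u,v\})\le\alpha$ for every edge $uv$. Then one of the following holds.

1. $F$ has a tree decomposition with $\mu\le\beta$ on bags and $\mu\le\alpha$ on adhesion sets.
2. Each $X$ with $\mu(X)\le\beta$ can be assigned a node $\rho(X)\notin X$ of degree at least two, such that $\rho(X)$ and $\rho(X')$ lie in one component of $F-Y$ whenever $Y\subseteq X\cap X'$ and $\mu(Y)\le\alpha$.

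**Proof.** Let $E=E(F)$. For a partition $\pi$ of $E$, possibly with empty blocks, let $\partial\pi$ be the set of nodes incident with two different blocks, and put $\kappa(\pi)=\mu(\partial\pi)$. Write $\partial A$ and $\kappa(A)$ for the partition $(A,E\setminus A)$.

A connected set $Q$ meets $\partial\pi$ exactly when $\pi$ *splits* the set $E_Q$ of edges incident with $Q$, meaning that no block contains $E_Q$. We claim that for every $Z\subseteq E$,
$$\kappa(B_0\cup Z,B_1\setminus Z,\dots,B_l\setminus Z)+\kappa(B_0\cap Z)\le\kappa(B_0,\dots,B_l)+\kappa(Z).\tag{1}$$
It suffices to check the contribution of each $Q$. If $E_Q$ is split in both terms on the right, there is nothing to prove. If $E_Q$ lies in $B_0$ or in $Z$, it is not split in the first term on the left. If it lies in another $B_i$ or in $E\setminus Z$, it is not split in the second. If it is split in neither term on the right, it is split in neither on the left. This proves (1). The case $l=1$, applied with complements, gives
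$$\kappa(A\setminus B)+\kappa(B\setminus A)\le\kappa(A)+\kappa(B).\tag{2}$$

Call $A\subseteq E$ *light* if $\kappa(A)\le\alpha$. An *ideal* is a family of light sets that contains all light subsets of its members. For an ideal $\mathcal S$, an *$\mathcal S$-tree* is a tree with at least two nodes whose leaves are labeled by the blocks of a partition of $E$, all belonging to $\mathcal S$. The partition displayed by each tree edge must have $\kappa\le\alpha$, and the partition displayed by each inner node must have $\kappa\le\beta$.

The sets with at most one element form an ideal $\mathcal S_0$. An $\mathcal S_0$-tree gives outcome 1. The bag at an inner node displaying $\pi$ is $\partial\pi$, and the bag at a leaf consists of the ends of its edge, if any. The adhesion set at a tree edge displaying $A$ is then $\partial A$.

Otherwise, let $\mathcal S\supseteq\mathcal S_0$ be a maximal ideal with no $\mathcal S$-tree.

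*Claim 1: for each light $A$, either $A$ or $E\setminus A$ is in $\mathcal S$.*

Suppose not. Choose minimal light sets $A_1\subseteq A$ and $A_2\subseteq E\setminus A$ outside $\mathcal S$. Each $\mathcal S\cup\{A_i\}$ is an ideal, so it has a tree $T_i$. Exactly one leaf of $T_i$ is labeled by the nonempty set $A_i$.

Choose $Z$ with $A_1\subseteq Z\subseteq E\setminus A_2$ minimizing $\kappa$. In $T_1$, replace the label $A_1$ by $Z$ and every other label $B$ by $B\setminus Z$. In any displayed partition, let $B_0$ be the block containing $A_1$. Minimality gives $\kappa(B_0\cap Z)\ge\kappa(Z)$, so by (1) no displayed value increases. In particular the new labels $B\setminus Z$ are light and belong to $\mathcal S$.

Modify $T_2$ in the same way with $E\setminus Z$. Merging the two special leaves into one inner node gives an $\mathcal S$-tree, a contradiction.

*Claim 2: if $\mu(X)\le\beta$, the sets $A\in\mathcal S$ with $\partial A\subseteq X$ do not cover $E$.*

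Take such a cover of minimum total size. If two members overlap, then by (2) one of their two differences is light. This difference belongs to $\mathcal S$ and has its boundary in $X$, which gives a smaller cover. So the cover is a partition, and its boundary lies in $X$. A star with these labels and one empty label is then an $\mathcal S$-tree, a contradiction.

For each $X$ with $\mu(X)\le\beta$, choose an edge $e_X$ left uncovered in Claim 2. Since $\{e_X\}\in\mathcal S$, we can choose $\rho(X)\in\partial\{e_X\}\setminus X$. This node has degree at least two.

Let $Y\subseteq X\cap X'$ with $\mu(Y)\le\alpha$. Let $Q$ be the component of $F-Y$ containing $\rho(X)$. Then $\partial E_Q\subseteq Y$ and $e_X\in E_Q$, so $E_Q$ is light and is not in $\mathcal S$. By Claim 1 its complement is in $\mathcal S$, and hence $e_{X'}\in E_Q$. Since $\rho(X')$ is an end of this edge outside $Y$, it lies in $Q$. ∎

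**Proof of Theorem 5.** Suppose $F$ has no $(k,m)$-escape. First apply Lemma 13 with $\mu(X)=|X|$, $\alpha=(k-1)m$ and $\beta=km$. Outcome 2 would give an escape. So $F$ has treewidth less than $km$ and has no $K_{km+1}$ minor.

Put $\varepsilon=1/(4km)$. Take the random partition from (P), whose parts have diameter at most $\Lambda=O(k^2m^2)$. Split each part into its connected components, which cuts no further edge. Define
$$\mu(X)=\mathbb E\,[\text{number of parts meeting }X]+\varepsilon|X|.$$
This function has the form required by Lemma 13.

The number of parts meeting a patch is at most one plus the number of cut edges in a spanning tree of the patch. So each patch, and in particular each edge, has $\mu\le1+2m\varepsilon=1+1/(2k)$. Unions of $k-1$ patches have $\mu\le k-\frac12$, and unions of $k$ patches have $\mu\le k+\frac12$.

Apply Lemma 13 with these two thresholds. Outcome 2 would again give an escape, so outcome 1 holds. If $\mu(X)<j+1$, then $X$ does not contain $j+1$ nodes pairwise more than $\Lambda$ apart. So $X$ is a union of at most $j$ sets of diameter at most $2\Lambda$. We use this with $j=k$ for bags and $j=k-1$ for adhesion sets. Finally, each bag has at most $(k+\frac12)/\varepsilon=O(k^2m)$ nodes. ∎

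### B.3 Escapes and CFI graphs

We also need a connected variant $\widehat F^U$ of $F^U$. Add a copy of $F$, join each of its nodes $v$ to all nodes $(v,S)$, and attach a new leaf to $v$. In both variants, $\pi$ denotes the natural projection to $V(F)$.

**Lemma 14.** If $F$ has a $(k,m)$-escape, then $\Phi(F^\emptyset)\equiv_k\Phi(F^w)$ and $\Phi(\widehat F^\emptyset)\equiv_k\Phi(\widehat F^w)$ for every $m$-local $\Phi$.

**Proof.** The proof is the same for both variants. Given a path from $u$ to $u'$ in $F$, toggle in each $(v,S)$ the path edges at $v$. This is an isomorphism $F^{u'}\to F^u$ that preserves $\pi$ and is the identity over nodes off the path.

If $d_F(u)\ge2$, then $F^\emptyset$ and $F^u$ coincide over $V(F)\setminus\{u\}$, including degrees. Indeed, a node $(v,S)$ with $v$ adjacent to $u$ has $2^{d_F(u)-2}$ neighbors over $u$ for either parity. So any isomorphism $\psi:F^u\to F^w$ restricts there to a partial isomorphism from $F^\emptyset$ to $F^w$.

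For pebbles $x_1,\dots,x_k$ in $\Phi(F^\emptyset)$, let $Y_i$ be the patch $\pi(\omega(x_i))$, taken to be empty for an unused pebble. Duplicator maintains a $\pi$-preserving isomorphism $\psi:F^{\rho(\mathbf Y)}\to F^w$ such that each $x_i$ is paired with $\psi_*x_i$. Such a position preserves labels, and an initial $\psi$ is obtained by toggling.

Suppose pebble $i$ is lifted. For each nonempty patch $Y$, replace $Y_i$ by $Y$ to obtain $\mathbf Y'$. Choose a path from $\rho(\mathbf Y)$ to $\rho(\mathbf Y')$ avoiding the other patches, and compose $\psi$ with its toggle to obtain $\psi^Y$. This map agrees with $\psi$ over the other patches.

Since $\rho(\mathbf Y')\notin Y$, the map $\psi^Y_*$ is a bijection between the nodes whose windows project onto $Y$. Duplicator plays the union of these bijections over all $Y$, and the invariant is preserved. ∎

### B.4 Decompositions and counting

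**Lemma 15.** Given a $(k,D)$-decomposition of $F$, there is a graph $M$ of treewidth at most $k-1$ with nonempty sets $Q_h\subseteq V(F)$, for $h\in V(M)$, such that:

1. each $Q_h$ has at most $D$ nodes and lies in a connected set of at most $D^2$ nodes;
2. adjacent nodes of $M$ have intersecting sets;
3. any two nodes of $F$ at distance at most two that share a bag lie in a common $Q_h$;
4. for each $v$, the set $M_v=\{h:v\in Q_h\}$ induces a nonempty connected subgraph of diameter at most $2b(v)$, where $b(v)$ is the number of nodes within distance $D^2$ of $v$.

**Proof.** Subdivide each edge of the decomposition tree and assign its adhesion set to the new node. In each bag or adhesion set, link nodes at distance at most $D$, and call the resulting components *clumps*. A bag has at most $k$ clumps and an adhesion set at most $k-1$. Adding shortest paths along a spanning tree of links shows that clumps satisfy property 1.

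The nodes of $M$ are the occurrences of clumps at tree nodes, where occurrences of the same set at adjacent tree nodes are identified. Join a clump of an adhesion set to the clump containing it in each of the two neighboring bags, unless they were identified. Properties 2 and 3 are immediate.

To bound the treewidth, place at each tree node the set of its clumps. Consider a bag and a neighboring adhesion set with clumps $Q_1,\dots,Q_j$, contained in clumps $Q_1^+,\dots,Q_j^+$ of the bag. Going from the bag to the adhesion set, insert the sets
$$\{Q_1,\dots,Q_i,\;Q_i^+,\dots,Q_j^+\},\qquad i=1,\dots,j.$$
Each has at most $j+1\le k$ members. Every clump occurs in an interval of this sequence, and every edge $Q_iQ_i^+$ is covered. This is a tree decomposition of $M$ of width at most $k-1$.

For property 4, follow a tree path between two occurrences of $v$. Consecutive clumps containing $v$ are equal or adjacent in $M$. If they differ, some node of the larger clump is missing from the adhesion set, and this node is within distance $D^2$ of $v$. Along a tree path each node of $F$ enters and leaves at most once, so there are at most $2b(v)$ changes. ∎

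A *covering map* is a homomorphism that maps the neighborhood of each node bijectively onto the neighborhood of its image.

**Lemma 16.** Suppose $F$ has a $(k,D)$-decomposition and $k$-WL at depth $D^2+2$ does not separate $G$ and $G'$. Then $\hom(F,G)=\hom(F,G')$. If any two nodes at distance two share a bag, then $F$ also has equally many covering maps to $G$ and to $G'$.

**Proof.** Let $\Phi(G)$ have a node $(Z,\bar x)$ for each connected set $Z$ of at most $D^2$ nodes and each nonempty tuple $\bar x$ of at most $D$ nodes of $Z$. Its window is $Z$. Labels record the lengths of the tuples and the equalities, adjacencies and degrees of their entries. Theorem 4 gives $\Phi(G)\equiv_k\Phi(G')$. The number $n(\bar x)$ of nodes carrying the tuple $\bar x$ is determined by the color of any one of them.

Take $M$ from Lemma 15 and order each $Q_h$. Consider the maps $h\mapsto(Z_h,\bar x_h)$ in which $\bar x_h$ describes a homomorphism $F[Q_h]\to G$, and adjacent nodes of $M$ agree on the intersection of their sets. Give such a map weight $\prod_h1/n(\bar x_h)$. By (W3), the total weight is the same for $G$ and $G'$.

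By properties 3 and 4, the tuples glue to a homomorphism $F\to G$. By property 1, every homomorphism arises in this way, and it arises with total weight one. So the total weight is $\hom(F,G)$.

For covering maps, also require each $\bar x_h$ to preserve degrees and to give distinct images to nodes at distance two in $F$. Property 3 ensures that all these conditions are checked. ∎

### B.5 The characterization

**Proof of Theorem 6.** *(1) implies (2).* Let $\Phi$ be the disjoint union of $L^{(0)},\dots,L^{(r)}$, with each node labeled by its depth. It is $(r+1)$-local.

*(2) implies (4).* Let $\Phi$ be $m$-local with $m\ge2$. By Lemma 14, no member of $\mathcal C$ has a $(k,m)$-escape. Theorem 5 gives the decompositions.

*(4) implies (3).* This is Lemma 16.

*(3) implies (1).* We recall the argument of Roberson (2022) that $\hom(F,F^\emptyset)>\hom(F,F^w)$. The lifts of a homomorphism $F\to F$ through $\pi$ are the solutions of a linear system over $\mathbb F_2$. The system for $F^\emptyset$ is the homogeneous version of the system for $F^w$, so it has at least as many solutions. The identity has a lift to $F^\emptyset$. It has none to $F^w$, since the sum of the sizes of the sets $S$ in a lift counts each chosen edge twice.

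The stated bounds follow from these implications. ∎

**Proof of Theorem 7.** *(4) implies (5).* Take $M$ from Lemma 15 and choose $\varphi(v)\in M_v$. The degree bound gives a uniform bound $N$ on the diameters of the $M_v$. Every node of $M$ is within distance $N$ of the image. For each edge $uv$, the sets $M_u$ and $M_v$ intersect. Together with properties 1 and 2, this gives
$$\operatorname{dist}_M(\varphi u,\varphi v)\le2N\operatorname{dist}_F(u,v),\qquad \operatorname{dist}_F(u,v)\le D^2\big(\operatorname{dist}_M(\varphi u,\varphi v)+1\big).$$

*(5) implies (4).* Let $\varphi:F\to M$ be a $q$-quasi-isometry, where $M$ has treewidth at most $k-1$. Take a tree decomposition of $M$ with bags of size at most $k$ and no two adjacent bags equal. Its adhesion sets have size at most $k-1$.

Put $v\in V(F)$ into the new bag at a tree node if the ball of radius $3q$ around $\varphi(v)$ meets the old bag. Balls are connected, so this is a tree decomposition of $F$, and any two nodes at distance at most two share a bag. A ball meeting two adjacent bags meets their intersection. Hence the new bags and adhesion sets are unions of at most $k$ and $k-1$ sets, respectively, of diameter at most $6q^2+q$. The degree bound limits their sizes.

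*(5) implies (6).* Composing quasi-isometries shows that $\mathcal D$ satisfies (5). By the preceding construction, there is a $D$ such that every $G\in\mathcal D$ has a $(k,D)$-decomposition in which nodes at distance two share a bag.

Suppose $k$-WL at depth $D^2+2$ does not separate $G$ from $G'$. The identity is a covering map $G\to G$, so Lemma 16 gives a covering map $G\to G'$. Since $G\equiv_kG'$, the graph $G'$ is connected and has the same order as $G$. The covering map is therefore an isomorphism.

*(6) implies (4).* The graphs $\widehat F^\emptyset$ and $\widehat F^w$, for $F\in\mathcal C$, are connected and have bounded degree. The projection $\pi$ changes distances by at most two, so they form a class quasi-isometric to $\mathcal C$.

In $\widehat F^U$, deleting all neighbors of degree-one nodes leaves $F^U$ together with $|V(F)|$ additional isolated nodes. Hence $\widehat F^\emptyset\not\cong\widehat F^w$. By (6), one local transformation lets $k$-WL separate all these pairs. Lemma 14 and Theorem 5 now give (4). ∎

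**Proof of Corollary 8.** The graphs of treewidth at most two are exactly the $K_4$-minor-free graphs. Combine Theorem 7 with (F). ∎

**Proof of Corollary 9.** Let $n=k(r+1)$ and let $F$ be the complete graph on $\{1,\dots,n\}$. Obtain $G$ from $F^\emptyset$ and $G'$ from $F^w$ by attaching $2^{(r+1)j}$ leaves to every node over $j$. The graph $F$ has an $(n-1,1)$-escape. The proof of Lemma 14, for the identity transformation and with leaves moved along with their neighbors, gives $G\equiv_{n-1}G'$.

The nodes $(j,\emptyset)$ form an $n$-clique in $G$. There is no $n$-clique in $G'$, since it would be a lift of the identity of $F$.

A path $u_0\dots u_r$ in the clique defines a node of $L^{(r)}(G)$ with support $\{u_0,\dots,u_r\}$. The degrees of its two ends differ by
$$\sum_{i=0}^r\left[\binom{r-1}{i}-\binom{r-1}{i-1}\right]d_G(u_i).$$
The coefficients sum to zero, are not all zero, and have absolute value less than $2^r$. Since $F^\emptyset$ is regular, the choice of leaf numbers makes this sum nonzero. So the node is skew.

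Suppose $L^{(r)}(G)\equiv_kL^{(r)}(G')$. Partition the clique into $k$ such paths and pebble the corresponding skew nodes. By Lemma 11, the partners in a winning position list $n$ distinct nodes of $G'$. Each clique edge lies in the support of a skew node of the same kind, so Lemma 11 and (W1) show that these $n$ nodes are pairwise adjacent. This is a contradiction. ∎
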